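# When Does the Score Land? Exact Conditions and Sharp Rates for Projection through Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based Riemannian optimization uses the optimal denoiser as a retraction and its Jacobian as a tangent space projection. Kharitenko et al. (2025) justified this with a uniform error bound $O(\sigma|\log\sigma|^3)$ at noise level $\sigma$, for $C^3$ densities on $C^3$ manifolds. We determine, among all compactly supported distributions, exactly when each polynomial rate holds. For $0<\alpha<2$, the Jacobian converges at rate $\sigma^\alpha$ near the support if and only if the support is a manifold of Hölder–Zygmund smoothness $2+\alpha$ and the density is positive with smoothness $\alpha$. We give the corresponding characterizations for the denoiser itself, for convergence of the Jacobian without a rate, and for the rate $\sigma^2$, which only finitely supported distributions can beat. On $k$-dimensional manifolds with bounded $C^4$ geometry we bound both errors by $Ck\sigma^2$, with $C$ independent of the intrinsic and ambient dimensions. Spheres show that this bound is optimal.

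## 1 Introduction

In Riemannian optimization one solves $\min_{x\in\mathcal M}f(x)$ over a submanifold $\mathcal M\subseteq\mathbb R^d$. Many algorithms for this problem need only the nearest-point projection $\pi$ and its derivative $\pi'$. When $\mathcal M$ is the support of a data distribution $\mu$, these maps are unknown, but a diffusion model provides substitutes. Put

$$
p_\sigma=\mathcal N(0,\sigma^2I)*\mu,\qquad \ell_\sigma(x)=\tfrac12\|x\|^2+\sigma^2\log p_\sigma(x),\qquad \pi_\sigma=\nabla\ell_\sigma,\qquad P_\sigma=\nabla^2\ell_\sigma .
$$

The main theorem of Kharitenko et al. (2025) treats a $C^3$ density on a compact $C^3$ manifold. It states that, uniformly on tubular neighborhoods,

$$
\|\pi_\sigma(x)-\pi(x)\|+\|P_\sigma(x)-\pi'(x)\|=O(\sigma|\log\sigma|^3). \tag{1}
$$

This error sets the accuracy guaranteed for their algorithms. Later work gave finer expansions, each under its own sufficient conditions.

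We ask which conditions are necessary, what the best rate is at each level of smoothness, and how the constants depend on the dimension.

### 1.1 Our contributions

- **Necessary and sufficient conditions for each rate.** Theorem 1 characterizes the measures for which $P_\sigma$ converges at rate $\sigma^\alpha$, $0<\alpha\le2$, and those for which $\pi_\sigma$ converges at rate $\sigma^{1+\alpha}$, $0<\alpha\le1$. Neither a manifold nor a density is assumed. Both are deduced from the rate.
- **The weakest hypothesis for convergence.** Theorem 4 characterizes uniform convergence of $P_\sigma$. The resulting class contains measures without a density.
- **Sharp dependence on dimension.** Theorem 5 gives errors of order $k\sigma^2$, with no dependence on $d$.

Section 4 applies these bounds to the denoising landing flow.

### 1.2 Related Work

**Small-noise behavior of the score.** Stanczuk et al. (2024) showed that the score aligns with normal directions, and Wan et al. (2025) proved convergence of the denoiser to the projection. Zhang et al. (2026) sharpen the denoiser bound in (1) and extend it to $C^2$ manifolds. Expansions with density and curvature corrections appear in Li et al. (2025), Li and Yao (2026), and Sakamoto and Sakamoto (2026). The last paper contains the function $a$ of (4) as a term in the expansion of $\log p_\sigma$. Neither this function nor the order $\sigma^2$ for smooth data is new here.

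Two papers study the Hessian within distance $O(\sigma)$ of the support. Brosse and Dalalyan (2026) give two-term expansions and allow corners. Qiao and Yao (2026) prove convergence for positive continuous densities on $C^2$ manifolds. All these results go from regularity to asymptotics, and we know of no earlier converse to (1).

**Inverse theorems.** Deducing smoothness from approximation rates is the theme of the Bernstein–Zygmund and saturation theorems (DeVore and Lorentz, 1993). Our operators are nonlinear in $\mu$. We reach the classical argument through the transport equation for heat kernel amplitudes (Minakshisundaram and Pleijel, 1949), which we use to recover the data rather than to build an expansion. David, Kenig and Toro (2001) and Preiss, Tolsa and Toro (2009) deduce regularity of supports from masses of balls. Condition (5) below is a version of their asymptotically optimal doubling.

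**High-dimensional Laplace approximation.** Dimension-explicit bounds for general Laplace integrals are given by Spokoiny (2022) and Katsevich and Katsevich (2026), among others. Our proof of Theorem 5 pairs the Brascamp–Lieb inequality with a Cramér–Rao identity, a combination also used by Chewi and Pooladian (2023).

## 2 Preliminaries

Throughout, $\mu$ is a compactly supported probability measure on $\mathbb R^d$, $\mathcal M=\operatorname{supp}\mu$, and $t=\sigma^2$. Multilinear maps carry the operator norm.

### 2.1 Manifolds and distance functions

Let $D(x)=\frac12\operatorname{dist}(x,\mathcal M)^2$ and $\mathcal T(\tau)=\{x:\operatorname{dist}(x,\mathcal M)<\tau\}$. The reach $\tau_{\mathcal M}$ is the largest $\tau$ such that nearest points are unique in $\mathcal T(\tau)$.

Manifolds are compact, embedded and without boundary. Their components may have different dimensions, and $k$ denotes the dimension of the nearest component. We use four known facts.

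**(G1)** (Federer, 1959, §4.) If $D$ is differentiable near $\mathcal M$, then $\tau_{\mathcal M}>0$. For $\tau<\tau_{\mathcal M}$, the map $\pi$ is Lipschitz on $\mathcal T(\tau)$ and $\nabla D(x)=x-\pi(x)$. A $C^2$ manifold has positive reach and satisfies
$$\|P_{N_p\mathcal M}(y-p)\|\le\|y-p\|^2/(2\tau_{\mathcal M})\qquad(p,y\in\mathcal M).$$
Moreover $\pi(p+u)=p$ for $u\in N_p\mathcal M$ with $\|u\|<\tau_{\mathcal M}$.

**(G2)** (Abatzoglou, 1978.) For a $C^2$ manifold, $\pi$ is $C^1$ on $\mathcal T(\tau_{\mathcal M})$, and $\pi'(x)=H_x^{-1}P_{T_p\mathcal M}$. Here $p=\pi(x)$, $H_x=I-S_p^{x-p}$, and $S_p^u$ is the Weingarten map in direction $u$.

**(G3)** (Poly and Raby, 1984.) If $D$ is $C^2$ near $\mathcal M$, then $\mathcal M$ is a $C^2$ manifold.

**(G4)** (Divol, 2022, Lemma A.1.) The graph chart $\psi_p(z)=p+z+W_p(z)$, with $z\in T_p\mathcal M$ and $W_p(z)\in N_p\mathcal M$, is defined for $\|z\|<\tau_{\mathcal M}/4$. It has $W_p(0)=0$ and $W_p'(0)=0$, and $B_r(p)\cap\mathcal M\subseteq\psi_p(B_r(0))$ for $r\le\tau_{\mathcal M}/4$.

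Let $\mathcal M$ be $C^2$, $x\in\mathcal T(\tau)$, $p=\pi(x)$, and $\tau/\tau_{\mathcal M}\le\kappa<1$. By (G1),

$$
(1-\kappa)\|y-p\|^2\le\|x-y\|^2-\|x-p\|^2\le(1+\kappa)\|y-p\|^2\qquad(y\in\mathcal M). \tag{2}
$$

The eigenvalues of $H_x$ lie in $[1-\kappa,1+\kappa]$.

### 2.2 Smoothness classes

For $0<\alpha\le2$, let $\Lambda^\alpha$ consist of the continuous functions that locally satisfy
$$|f(x+h)+f(x-h)-2f(x)|\le C\|h\|^\alpha .$$
This class equals $C^{0,\alpha}$ for $\alpha<1$ and $C^{1,\alpha-1}$ for $\alpha>1$. The Zygmund class $\Lambda^1$ contains $C^{0,1}$ and is contained in $C^{0,\beta}$ for every $\beta<1$.

A manifold is of class $\Lambda^{2+\alpha}$ if every $W_p''$ is in $\Lambda^\alpha$ near $0$. Smoothness of functions on $\mathcal M$ is measured in the charts $\psi_p$.

### 2.3 The score function and the posterior

Let $Y$ have the posterior law $\nu_{x,\sigma}(dy)\propto e^{-\|x-y\|^2/2t}\mu(dy)$. Tweedie's formulas read $\pi_\sigma(x)=\mathbb EY$ and $P_\sigma(x)=\operatorname{Cov}(Y)/t$. More generally, $X=(Y-\pi_\sigma(x))/\sigma$ satisfies

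$$
\log\mathbb Ee^{\langle w,X\rangle}=t^{-1}\big[\ell_\sigma(x+\sigma w)-\ell_\sigma(x)-\sigma\langle w,\pi_\sigma(x)\rangle\big]. \tag{3}
$$

Every ball centered on $\mathcal M$ has positive mass, so $\ell_\sigma\to\frac12\|x\|^2-D$ pointwise. If $\pi_\sigma$ or $P_\sigma$ converges uniformly on an open set, this convergence therefore holds there locally in $C^1$ or $C^2$, respectively.

## 3 Exact conditions for the score to act as a projection

Call $\mu$ *admissible* if $\mathcal M$ is a $C^2$ manifold and $\mu=\rho\operatorname{Vol}_{\mathcal M}$ with $\rho$ continuous and positive. The *log-amplitude* of such a measure is

$$
a(x)=\log\rho(\pi(x))-\tfrac12\log\det H_x,\qquad x\in\mathcal T(\tau_{\mathcal M}). \tag{4}
$$

**Theorem 1 (Main).** *Let $\mu$ be any compactly supported probability measure on $\mathbb R^d$.*

**(A) Jacobian.** *For $\alpha\in(0,2]$, the following are equivalent.*

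- *(i) On some neighborhood of $\mathcal M$, $P_\sigma$ converges uniformly at rate $O(\sigma^\alpha)$ as $\sigma\to0$.*
- *(ii) $\mathcal M$ is a $C^2$ manifold, and $\sup_{\mathcal T(\tau)}\|P_\sigma-\pi'\|=O(\sigma^\alpha)$ for every $\tau<\tau_{\mathcal M}$.*
- *(iii) $\mu$ is admissible and $a\in\Lambda^\alpha$ near $\mathcal M$.*

*For $\alpha<2$ they are also equivalent to:*

- *(iv) $\mu$ is admissible, $\mathcal M$ is of class $\Lambda^{2+\alpha}$, and $\rho\in\Lambda^\alpha$.*

**(B) Denoiser.** *For $\alpha\in(0,1]$, the following are equivalent.*

- *(i′) On some neighborhood of $\mathcal M$, $\pi_\sigma$ converges uniformly at rate $O(\sigma^{1+\alpha})$.*
- *(ii′) $\mathcal M$ is a $C^2$ manifold, and $\sup_{\mathcal T(\tau)}\|\pi_\sigma-\pi\|=O(\sigma^{1+\alpha})$ for every $\tau<\tau_{\mathcal M}$.*
- *(iii′) $\mu$ is admissible and $a\in C^{0,\alpha}$ near $\mathcal M$.*

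*In particular, all seven conditions are equivalent when $\alpha<1$.*

**(C) Saturation.** *If $\pi_\sigma$ or $P_\sigma$ converges uniformly at rate $o(\sigma^2)$ near $\mathcal M$, then $\mathcal M$ is finite.*

The proof is in Appendix C. It writes the two errors as the gradient and Hessian of one scalar function, which solves a transport equation along the normal segments of $\mathcal M$.

The theorem improves both estimates in (1) under weaker smoothness assumptions.

**Corollary 2.** *For admissible $\mu$, the following rates hold uniformly on $\mathcal T(\tau)$ for every $\tau<\tau_{\mathcal M}$.*

| Manifold | Density | Error of $\pi_\sigma$ | Error of $P_\sigma$ |
|---|---|---|---|
| $C^{2,\beta}$, $0<\beta\le1$ | $C^{0,\beta}$ | $O(\sigma^{1+\beta})$ | $O(\sigma^\beta)$ |
| $C^{3,\beta}$, $0<\beta\le1$ | $C^{1,\beta}$ | $O(\sigma^2)$ | $O(\sigma^{1+\beta})$ |

**Remark 3.** Kharitenko et al. (2025) state (1) for densities of full support, while their proof uses $\min\rho>0$. Theorem 1 shows that positivity is necessary. Thus (1) fails for a smooth density with an isolated zero.

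Next we drop the rate. A measure whose support is a $C^2$ manifold is *asymptotically uniform* if, for every $R\ge1$,

$$
\frac{\mu(B_{sr}(q))}{s^k\,\mu(B_r(p))}\longrightarrow1\qquad(r\to0), \tag{5}
$$

uniformly over $s\in[1/R,R]$ and $p,q\in\mathcal M$ with $\|p-q\|\le Rr$. Every admissible measure has this property. So do certain singular measures on the circle (Carleson, 1967).

**Theorem 4.** *The Jacobian $P_\sigma$ converges uniformly near $\mathcal M$ if and only if $\mathcal M$ is a $C^2$ manifold and $\mu$ is asymptotically uniform. In that case $P_\sigma=\pi'+o(1)$ and $\pi_\sigma=\pi+o(\sigma)$ uniformly on $\mathcal T(\tau)$ for every $\tau<\tau_{\mathcal M}$.*

Finally we consider the constants. The proof of (1) carries factors such as $d$, $2^{k/2}$ and $1/\min\rho$. None of these is needed in the error constant. By rescaling, we may assume that the reach is at least $1$.

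**Theorem 5.** *Let $\mathcal M$ be a $C^3$ manifold of dimension $k\ge1$ with $\tau_{\mathcal M}\ge1$, and let $\mu$ have a positive $C^2$ density $\rho$. Let $\theta\in[0,1]$, $K\ge1$ and $m\ge k$. Suppose that, for every $p\in\mathcal M$:*

- *on $B_{1/8}(0)$, the derivatives of $W_p$ up to order three are bounded by $K$, and $W_p'''$ is $\theta$-Hölder with constant $K$;*
- *on $B_{1/8}(0)$, the gradient and Hessian of $\log\rho\circ\psi_p$ are bounded by $Kk$;*
- *$\mu(B_r(p))\ge(r/2)^m$ for $0<r\le1$.*

*For every $\tau<1$ there is a constant $C$, depending only on $K$ and $\tau$, such that*

$$
\|\pi_\sigma(x)-\pi(x)\|\le Ck\sigma^2,\qquad \|P_\sigma(x)-\pi'(x)\|\le C(k\sigma^2)^{(1+\theta)/2}
$$

*whenever $x\in\mathcal T(\tau)$ and $\sigma^2\le1/(Cm)$.*

*The uniform measure on the unit sphere $S^k$ satisfies the hypotheses with $\theta=1$, $m=4k$ and an absolute $K$. For this measure, both errors are at least $k\sigma^2/(2+k\sigma^2)$ at every $x\in S^k$, for every $\sigma>0$.*

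After rescaling, every positive $C^3$ density on a $C^3$ manifold satisfies the hypotheses with $\theta=0$ for some $K$ and $m$. The sphere shows that both the order $k\sigma^2$ and the noise range are optimal up to constants.

## 4 Consequences for the denoising landing flow

For a learned denoiser $\hat\pi$ and a gain $\eta>0$, Kharitenko et al. (2025) study the flow
$$\dot x=-\hat\pi'(x)\nabla f(\hat\pi(x))+\eta(\hat\pi(x)-x).$$
Their orthogonality argument transfers our estimates to its equilibria.

**Corollary 6.** *Assume the hypotheses of Theorem 5 with $\theta=1$ and $\sigma^2\le1/(Cm)$. Let $\nabla f$ be bounded by $C_f$ and $L_f$-Lipschitz. Suppose that $\|\hat\pi-\pi_\sigma\|\le\epsilon$ and $\|\hat\pi'-P_\sigma\|\le\epsilon$ on $\mathcal T(\tau)$. Then every equilibrium $x\in\mathcal T(\tau)$ satisfies*

$$
\max\Big\{\eta\operatorname{dist}(x,\mathcal M),\ \tfrac12\|\operatorname{grad}_{\mathcal M}f(\pi(x))\|\Big\}\le\Big(C_f+\frac{L_f}{1-\tau}+\eta\Big)(\epsilon+Ck\sigma^2).
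$$

*Proof.* Replace $\hat\pi,\hat\pi'$ by $\pi,\pi'$ in the equilibrium equation. The right-hand side above then bounds the norm of $H_x^{-1}\operatorname{grad}_{\mathcal M}f(\pi(x))+\eta(x-\pi(x))$. The two summands are orthogonal, and $\|H_x\|\le2$. ∎

## 5 Conclusion and Future Work

The rate at which the score recovers the manifold operations is equivalent to the smoothness of the data, up to the saturation order $\sigma^2$. At that order the exact condition is stated through the log-amplitude, and we have not decided whether it reduces to a standard smoothness class for $\mathcal M$. Our characterizations concern the population score. Finite-sample and $L^2$ versions are not addressed here.

## Appendix A. More on charts and smoothness

In Appendices A–C, constants may depend on $\mu$ and on the tubes considered, and $\sigma$ is small.

### A.1 Elementary estimates

A central difference gives Landau's inequality:

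$$
\|f'(x)\|\le h^{-1}\sup_{B_h(x)}\|f\|+h\sup_{B_h(x)}\|f''\|. \tag{6}
$$

In the setting of (2), let $r>0$, $s=\frac r4\sqrt{1-\kappa}$ and $t\le(1-\kappa)/2$. Then

$$
\int_{\|y-p\|\ge r}(1+\|y-p\|^2)\,\nu_{x,\sigma}(dy)\le\frac{(1+r^2)\,e^{-7s^2/t}}{\mu(B_s(p))}. \tag{7}
$$

To see this, cancel $e^{-D(x)/t}$ from the posterior. By (2), the numerator is at most $(1+r^2)e^{-8s^2/t}$ and the denominator is at least $e^{-s^2/t}\mu(B_s(p))$.

We use three properties of the classes $\Lambda^\alpha$.

- **(F1)** A smooth function of finitely many $\Lambda^\alpha$ functions is in $\Lambda^\alpha$. This follows from Taylor's formula and $\Lambda^\alpha\subseteq C^{0,\alpha/2}$.
- **(F2)** Let $f\in\Lambda^\alpha$ and $\Phi\in C^1$. If $\alpha\ge1$, assume also that $\Phi\in C^{1,\beta}$ for some $\beta>0$ with $\beta\ge\alpha-1$. Then $f\circ\Phi\in\Lambda^\alpha$. For $\alpha\ne1$ this follows from the Hölder descriptions. For $\alpha=1$, use $\Phi(x\pm h)=\Phi(x)\pm\Phi'(x)h+O(\|h\|^{1+\beta})$ and $f\in C^{0,1/(1+\beta)}$.
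- **(F3)** If $f\in C^2$ and $\Delta f\in\Lambda^\alpha$ with $\alpha<2$, then $\nabla^2f\in\Lambda^\alpha$. This is local elliptic regularity in Zygmund spaces (Taylor, 2011, Ch. 13, §8).

### A.2 Formulas in a graph chart

Let $\mathcal M$ be $C^2$. Translate a point of $\mathcal M$ to $0$, let $T$ and $N$ be its tangent and normal spaces, and write its chart as $\psi(z)=z+W(z)$. Let $G=\det(\psi'^\top\psi')^{1/2}$. An admissible $\mu$ has density $\lambda=(\rho\circ\psi)G$ in this chart.

For $x=\xi+v\in T\oplus N$ we have

$$
\tfrac12\|x-\psi(z)\|^2=\tfrac12\|x\|^2+g_v(z)-\langle\xi,z\rangle,\qquad g_v=\tfrac12\|\psi\|^2-\langle v,W\rangle .
$$

Thus $x-\psi(z)$ is normal at $\psi(z)$ exactly when $x=\Phi_v(z):=\nabla g_v(z)+v$.

Fix $x^*\in N$ with $\|x^*\|<\tau_{\mathcal M}$. For $(z,v)$ near $(0,x^*)$, (G1) gives $\pi(\Phi_v(z))=\psi(z)$. Conversely, each $x$ near $x^*$ equals $\Phi_v(z)$ with $z=P_T\pi(x)$ and $v=P_Nx$. For such $x$, differentiating twice gives $\nabla^2g_v(z)=\psi'(z)^\top H_x\psi'(z)$. Hence

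$$
\log\det\nabla^2g_v(z)=\log\det H_x+2\log G(z),\qquad \pi'(x)=\psi'(z)\,\nabla^2g_v(z)^{-1}\,\psi'(z)^\top. \tag{8}
$$

### A.3 Smoothness of the log-amplitude

For $x\in\mathcal T(\tau_{\mathcal M})$ and $s\in[0,1]$, set

$$
x_s=\pi(x)+s(x-\pi(x)),\qquad q_x(s)=\det H_{x_s}=\det\big(I-sS_{\pi(x)}^{x-\pi(x)}\big).
$$

Since $\Delta D=d-\operatorname{tr}H^{-1}$, we obtain

$$
\Delta D(x_s)=d-k+s\,q_x'(s)/q_x(s). \tag{9}
$$

**Lemma 7.** *Let $\mu$ be admissible and $\alpha\in(0,2]$.*

*(a) Suppose $a\in\Lambda^\alpha$ near $\mathcal M$. Then $a$ and $\log\det H$ are in $\Lambda^\alpha$ on all of $\mathcal T(\tau_{\mathcal M})$, and $\rho\in\Lambda^\alpha$. Moreover $\mathcal M$ is of class $\Lambda^{2+\beta}$ whenever $0<\beta\le\alpha$ and $\beta<2$. If $a$ is Lipschitz near $\mathcal M$, it is locally Lipschitz on $\mathcal T(\tau_{\mathcal M})$.*

*(b) If $\rho$ and all $W_p''$ are in $\Lambda^\alpha$, then so is $a$ near $\mathcal M$. The same holds with $C^{0,1}$ in place of $\Lambda^\alpha$.*

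*Proof.* (a) Fix $\tau<\tau_{\mathcal M}$. Choose nodes $0=s_0<\dots<s_d$ so small that, for $x\in\mathcal T(\tau)$, every $x_{s_j}$ lies in the neighborhood where $a\in\Lambda^\alpha$.

The polynomial $q_x$ has degree at most $d$, and $q_x(s)=\exp(2a(x_0)-2a(x_s))$. By Lagrange interpolation and (9), the three quantities $a(x)$, $\log\det H_x$ and $\Delta D(x)$ are smooth functions of the values $a(x_{s_j})$. The maps $x\mapsto x_{s_j}$ are as smooth as $\pi=\mathrm{id}-\nabla D$. This proves the Lipschitz claim and allows the following bootstrap.

- If $\alpha<1$, then (F1) and (F2) put the three quantities in $\Lambda^\alpha$. By (F3), $\pi'\in\Lambda^\alpha$.
- If $1\le\alpha<2$, the first case gives $\pi\in C^{1,\beta}$ for all $\beta<1$. So (F1)–(F3) apply again, now with exponent $\alpha$.
- If $\alpha=2$, the second case gives $\pi\in C^2$. So (F1) and (F2) put the three quantities in $\Lambda^2$.

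In each case $\pi'\in\Lambda^\beta$ for the stated $\beta$.

By (8), $\nabla^2g_v(z)$ is the inverse of the $T\times T$ block of $\pi'(\nabla g_v(z)+v)$. Apply (F1) and (F2) first with exponents below $1$, and then with exponent $\beta$. This gives $\nabla^2g_v\in\Lambda^\beta$ near $0$ for small $v$. Since $\langle v,W\rangle=g_0-g_v$, we get $W''\in\Lambda^\beta$. Finally, $\rho\circ\psi=e^{a\circ\psi}\in\Lambda^\alpha$.

(b) By (8), $a(x)$ is a smooth function of $P_Nx$ and of $\rho\circ\psi,W,W',W''$ evaluated at $P_T\pi(x)$. The same is true of $\pi'(x)$, without $\rho$. Hence $W''\in C^{0,\beta}$ implies $\pi\in C^{1,\beta}$ for $\beta\le1$. Now (F1) and (F2) apply to $a$. The Lipschitz case is immediate. ∎

## Appendix B. Proof of Theorem 4

### B.1 Blow-ups

Let $\mathcal M$ be $C^2$. For $p_n\to p$ in $\mathcal M$ and $r_n\to0$, define
$$\mu_n(E)=\frac{\mu(p_n+r_nE)}{\mu(B_{r_n}(p_n))}.$$
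The supports of $\mu_n$ converge locally to $T_p\mathcal M$. We claim that (5) holds exactly when every such sequence converges vaguely to a positive multiple of Lebesgue measure on $T_p\mathcal M$.

Under (5), the measures $\mu_n$ are locally bounded. Every limit point is carried by $T_p\mathcal M$ and gives mass $s^k$ to each ball of radius $s$ centered there. Differentiation of measures identifies it as normalized Lebesgue measure. Conversely, Lebesgue measure gives no mass to the boundaries of these balls. Vague convergence therefore yields (5) by passing to subsequences.

Condition (5) and compactness also give $\mu(B_{2r}(p))\le C\mu(B_r(p))$ for all $p\in\mathcal M$ and $r>0$. Hence, for some $n_0$,

$$
\mu(B_r(p))\ge cr^{n_0}\quad(r\le1),\qquad \mu_n(B_R(0))\le CR^{n_0}\quad(R\ge1). \tag{10}
$$

### B.2 Sufficiency

Let $x_n\in\mathcal T(\tau)$ converge to $x$, and let $\sigma_n\to0$. Take $p_n=\pi(x_n)$ and $r_n=\sigma_n$. Under $\nu_{x_n,\sigma_n}$, the law of $(Y-p_n)/\sigma_n$ is proportional to

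$$
\exp\big(-\tfrac12\|w\|^2+\langle x_n-p_n,w\rangle/\sigma_n\big)\,\mu_n(dw).
$$

Put $T=T_{\pi(x)}\mathcal M$. Since $\mathcal M$ is $C^2$, the exponent equals $-\frac12\langle P_Tw,H_xP_Tw\rangle+o(1)$, uniformly on bounded parts of $\operatorname{supp}\mu_n$. By (2), it is at most $-\frac{1-\kappa}2\|w\|^2$ on all of $\operatorname{supp}\mu_n$.

Together with (10), this shows that all moments converge to those of the centered Gaussian on $T$ with covariance $H_x^{-1}$. Thus $(\pi_{\sigma_n}(x_n)-p_n)/\sigma_n\to0$ and $P_{\sigma_n}(x_n)\to\pi'(x)$. Compactness gives the uniform statements.

### B.3 Necessity

Suppose $P_\sigma$ converges uniformly near $\mathcal M$. By Section 2.3 and (G3), $\mathcal M$ is $C^2$, and $\pi_\sigma\to\pi$ and $P_\sigma\to\pi'$ uniformly near $\mathcal M$. All limits below are uniform in $p\in\mathcal M$.

Take $x=p$ in (3). The Hessian of the right-hand side is $P_\sigma(p+\sigma w)=P_{T_p\mathcal M}+o(1)$ for bounded $w$. So along any $p_n\to p$ and $\sigma_n\to0$, the vector $X$ converges to the standard Gaussian on $T_p\mathcal M$, in law and with all moments. In particular $\mathbb E[\|X\|^2X]=o(1)$.

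It remains to control the shift $b=(\pi_\sigma(p)-p)/\sigma$. From $\partial_t\pi_\sigma(p)=\operatorname{Cov}(Y,\|Y-p\|^2)/(2t^2)$ we get

$$
t\,\partial_tb=\big(P_\sigma(p)-\tfrac12I\big)b+\tfrac12\mathbb E[\|X\|^2X].
$$

Since $\sigma\|b\|\to0$, (G1) gives

$$
\|P_{N_p\mathcal M}b\|\le\frac{\sigma}{2\tau_{\mathcal M}}\big(\|b\|^2+\operatorname{tr}P_\sigma(p)\big)=o(1+\|b\|).
$$

Consequently $t\partial_t\|b\|^2=\|b\|^2+o(1+\|b\|^2)$. For every $\epsilon>0$ there is thus a $t_\epsilon$ such that
$$t\partial_t\|b\|^2\ge\tfrac12\|b\|^2-\epsilon\qquad(0<t\le t_\epsilon).$$
On this interval $t^{-1/2}(\|b\|^2-2\epsilon)$ is nondecreasing, so $\|b\|^2\le2\epsilon+C_\epsilon\sqrt t$. Hence $b\to0$.

Now $(Y-p_n)/\sigma_n=X+b$ converges in law to the standard Gaussian on $T_p\mathcal M$. Its law is proportional to $e^{-\|w\|^2/2}\mu_n(dw)$ with $r_n=\sigma_n$. Multiplying by $e^{\|w\|^2/2}$ and using Section B.1 gives (5). ∎

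## Appendix C. Proof of Theorem 1

The implications (ii)⇒(i) and (ii′)⇒(i′) are trivial. Lemma 7 gives (iii)⇔(iv) for $\alpha<2$. Lemma 7(b) also deduces Corollary 2 from the theorem.

### C.1 A symmetrized Laplace method: (iii)⇒(ii)

By compactness, it suffices to prove the bound uniformly for $x$ near a fixed $x^*\in\mathcal T(\tau_{\mathcal M})$. If $k=0$, it follows from (7). Otherwise use the chart of Section A.2 at $\pi(x^*)$, and set

$$
x=\xi+v,\qquad z_x=P_T\pi(x),\qquad A=\nabla^2g_v(z_x)^{-1/2},\qquad\gamma=\alpha/2.
$$

By Lemma 7, $W''\in C^{0,\gamma}$. Since $1+\gamma\ge\alpha$, properties (F1) and (F2), together with (8), show that $\log\lambda$ and $\log\det\nabla^2g_v$ are in $\Lambda^\alpha$, uniformly in $v$.

**Remainders.** Fix a small $r$ and a smooth cutoff $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $B_r(0)$ and is supported in $B_{2r}(0)$. Define

$$
\begin{aligned}
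R(\zeta)&=\chi(\zeta)\big[g_v(z_x+A\zeta)-g_v(z_x)-\langle\xi,A\zeta\rangle-\tfrac12\|\zeta\|^2\big],\\
L(\zeta)&=\chi(\zeta)\big[\log\lambda(z_x+A\zeta)-\log\lambda(z_x)\big],\\
Q(\zeta)&=\chi(\zeta)\big[\psi(z_x+A\zeta)-\psi(z_x)-\psi'(z_x)A\zeta\big].
\end{aligned}
$$

The function $R$ and its first two derivatives vanish at $0$. For small $r$ we have $|R(\zeta)|\le\|\zeta\|^2/4$ and $|L|\le C$. For all $\zeta$,

$$
|L(\zeta)|+\|\nabla^2R(\zeta)\|\le C\|\zeta\|^\gamma,\qquad\|Q(\zeta)\|\le C\|\zeta\|^2,\qquad\|Q(\zeta)-Q(-\zeta)\|\le C\|\zeta\|^{2+\gamma}. \tag{11}
$$

The even parts of $L$ and $\Delta R$ are smaller:

$$
|L(\zeta)+L(-\zeta)|+|\Delta R(\zeta)+\Delta R(-\zeta)|\le C\|\zeta\|^\alpha. \tag{12}
$$

For $\|\zeta\|\ge r$, (12) holds by boundedness. For $\|\zeta\|<r$, the first term is a second difference of $\log\lambda$. For the second term, $\operatorname{tr}E=\log\det(I+E)+O(\|E\|^2)$ gives

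$$
\Delta R(\zeta)=\log\det\nabla^2g_v(z_x+A\zeta)-\log\det\nabla^2g_v(z_x)+O(\|\zeta\|^{2\gamma}),
$$

and we use $\log\det\nabla^2g_v\in\Lambda^\alpha$.

**Localization.** Let $\mathbb E_0$ denote expectation for a standard Gaussian $w\in\mathbb R^k$. Let $\tilde{\mathbb E}$ be its normalized tilt by $e^F$, where

$$
F(w)=L(\sigma w)-t^{-1}R(\sigma w),\qquad\tilde Y=\pi(x)+\sigma\psi'(z_x)Aw+Q(\sigma w).
$$

Under $\tilde{\mathbb E}$, and conditioned on $\|\sigma w\|<r$, the vector $\tilde Y$ has the law of the posterior conditioned on $\psi(z_x+AB_r(0))$. The complementary events contribute $O(e^{-c/t})$ to all moments of order at most two. This follows from (7) for the posterior, and from $F\le C+\|w\|^2/4$ for $\tilde Y$. So it suffices to compute $\operatorname{Cov}(\tilde Y)$.

**Moments.** By (11),

$$
|F|\le C\sigma^\gamma(1+\|w\|)^3,\qquad|e^F-1-F|\le C\sigma^\alpha(1+\|w\|)^6e^{\|w\|^2/4}.
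$$

Thus $\tilde{\mathbb E}w=O(\sigma^\gamma)$. With $h(w)=ww^\top-I$,

$$
\|\tilde{\mathbb E}h\|\le C\|\mathbb E_0[hF]\|+C\sigma^\alpha .
$$

Since $h$ is even, (12) gives $\mathbb E_0[h(w)L(\sigma w)]=O(\sigma^\alpha)$.

For the term with $R$, let $\varphi_s$ be the density of $\mathcal N(0,sI_k)$. The heat equation and $\nabla^2R(0)=0$ give

$$
t^{-1}\mathbb E_0[h(w)R(\sigma w)]=\nabla^2(\varphi_t*R)(0)=\int_0^t\mathbb E_0\big[h(w)\,\Delta R(\sqrt s\,w)\big]\frac{ds}{2s}.
$$

By (12), this is $O(\int_0^ts^{\alpha/2-1}ds)=O(\sigma^\alpha)$. Therefore $\operatorname{Cov}(w)=I+O(\sigma^\alpha)$ under $\tilde{\mathbb E}$.

Only the odd part of $Q$ contributes to $\mathbb E_0[wQ(\sigma w)^\top]$. Hence (11) and the bounds on $F$ give $\operatorname{Cov}(w,Q(\sigma w))=O(\sigma^{2+\gamma})$ and $\operatorname{Cov}(Q(\sigma w))=O(\sigma^4)$. By (8),

$$
t^{-1}\operatorname{Cov}(\tilde Y)=\psi'(z_x)A^2\psi'(z_x)^\top+O(\sigma^\alpha+\sigma^{1+\gamma}+\sigma^2)=\pi'(x)+O(\sigma^\alpha).\qquad∎
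$$

### C.2 The transport equation: (i)⇒(iii)

For a $C^2$ manifold $\mathcal M$, define $a_t$ on $\mathcal T(\tau_{\mathcal M})$ by

$$
p_\sigma=(2\pi t)^{-(d-k)/2}\exp(-D/t+a_t).
$$

No density is needed for this definition. Differentiation gives

$$
t\nabla a_t=\pi_\sigma-\pi,\qquad t\nabla^2a_t=P_\sigma-\pi'. \tag{13}
$$

Insert the definition of $a_t$ into $\partial_t\log p_\sigma=\frac12(\Delta\log p_\sigma+\|\nabla\log p_\sigma\|^2)$, and use $\|\nabla D\|^2=2D$. The result is

$$
t\partial_ta_t+\langle\nabla D,\nabla a_t\rangle=\tfrac12(d-k-\Delta D)+e_t,\qquad e_t=\tfrac t2\big(\Delta a_t+\|\nabla a_t\|^2\big). \tag{14}
$$

Since $s\,\partial_sx_s=\nabla D(x_s)$, equations (9) and (14) give

$$
s\frac d{ds}\Big[a_{st}(x_s)+\tfrac12\log\det H_{x_s}\Big]=e_{st}(x_s). \tag{15}
$$

**Proposition 8.** *Let $\mathcal M$ be $C^2$, $\alpha\in(0,2]$ and $\tau<\tau'<\tau_{\mathcal M}$. If $\sup_{\mathcal T(\tau')}\|P_\sigma-\pi'\|=O(\sigma^\alpha)$, then $\mu$ is admissible and $\sup_{\mathcal T(\tau)}|a_t-a|=O(\sigma^\alpha)$.*

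*Proof.* By (2),

$$
e^{-1}\mu\big(B_\sigma(\pi(x))\big)\le(2\pi t)^{k/2}e^{a_t(x)}\le1 .
$$

Theorem 4 and (10) therefore give $|a_t|\le C|\log t|$ on $\mathcal T(\tau')$. By (13), $\|\nabla^2a_t\|\le Ct^{\alpha/2-1}$ there.

Apply (6) with $h=ct^{(2-\alpha)/4}$ and $c$ small. For any $\tau_1<\tau_2\le\tau'$ we obtain

$$
\sup_{\mathcal T(\tau_1)}\big(t\|\nabla a_t\|^2+|e_t|\big)\le Ct^{\alpha/2}\Big(1+\sup_{\mathcal T(\tau_2)}|a_t|\Big)^2. \tag{16}
$$

Fix $\tau''\in(\tau,\tau')$. On $\mathcal T(\tau'')$, (16) gives $e_t=O(t^{\alpha/2}\log^2t)$, which is integrable against $dt/t$ near $0$.

Taking $x\in\mathcal M$ in (15) shows that $a_t$ converges uniformly on $\mathcal M$. The limit is continuous. Call it $\log\rho$, and define $a$ by (4).

For general $x\in\mathcal T(\tau'')$, the gradient bound in (16) gives $a_{st}(x_s)-a_{st}(x_0)\to0$ as $s\to0$. Integrating (15), we find

$$
a_t(x)-a(x)=\int_0^1e_{st}(x_s)\,\frac{ds}s. \tag{17}
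$$

In particular $a_t$ is bounded on $\mathcal T(\tau'')$, uniformly in small $t$. A second use of (16) gives $e_t=O(t^{\alpha/2})$ on $\mathcal T(\tau)$. Then (17) gives the stated rate.

It remains to identify $\rho$. Let $\phi$ be continuous on a component $\mathcal M_0$. By Fubini's theorem,

$$
\int_{\mathcal M_0}\phi\,e^{a_t}\,d\mathrm{Vol}=\int\Big[(2\pi t)^{-k/2}\int_{\mathcal M_0}\phi(p)e^{-\|p-y\|^2/2t}\,d\mathrm{Vol}(p)\Big]\mu(dy).
$$

The bracket converges boundedly to $\phi(y)$ on $\mathcal M_0$ and to $0$ on the other components. Hence $\mu=\rho\operatorname{Vol}_{\mathcal M}$. ∎

Now assume (i). By Theorem 4, the hypothesis of Proposition 8 holds on a small tube. For $x$ near $\mathcal M$ and small $h$, take $t=\|h\|^2$. Then

$$
|a(x+h)+a(x-h)-2a(x)|\le4\sup|a-a_t|+\|h\|^2\sup\|\nabla^2a_t\|\le C\|h\|^\alpha .
$$

This is (iii), and part (A) is proved.

### C.3 The denoiser

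**(iii′)⇒(ii′).** Since $C^{0,\alpha}\subseteq\Lambda^\alpha$, part (A) and Proposition 8 give $|a_t-a|\le C\sigma^\alpha$ on every tube of radius below $\tau_{\mathcal M}$. By Lemma 7, $a\in C^{0,\alpha}$ on these tubes. Apply (6) to $a_t-a(x)$ with $h=\sigma$. This gives $\|\nabla a_t(x)\|\le C\sigma^{\alpha-1}$, which is (ii′) by (13).

**(i′)⇒(iii′).** We first obtain a weaker rate for the Jacobian and then recover the full exponent.

*Step 1.* By Section 2.3 and (G1), the reach is positive. The limit of $\pi_\sigma$ is $\pi$, which is Lipschitz on a tube $\mathcal T(2\tau)$ where (i′) holds.

For $x\in\mathcal T(\tau)$, the gradient of (3) is $(\pi_\sigma(x+\sigma w)-\pi_\sigma(x))/\sigma$. This is uniformly bounded for $\|w\|\le1$. So $X$ has uniformly bounded third moments, and

$$
\|\pi_\sigma''(x)\|=\sigma^{-1}\|\mathbb EX^{\otimes3}\|\le C/\sigma .
$$

For $\sigma'\in[\sigma/2,\sigma]$, apply (6) to $\pi_\sigma-\pi_{\sigma'}$ with $h=\sigma^{1+\alpha/2}$. This gives $\|P_\sigma-P_{\sigma'}\|\le C\sigma^{\alpha/2}$ on $\mathcal T(\tau/2)$. Summing over dyadic scales yields (i) with exponent $\alpha/2$. By part (A) and Proposition 8, $\mu$ is admissible and $a_t\to a$ uniformly on every tube of radius below $\tau_{\mathcal M}$.

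*Step 2.* By (i′) and (13), $\|\nabla a_t\|\le Ct^{(\alpha-1)/2}$ on $\mathcal T(2\tau)$. Put $b_t=a_t-a_{2t}$. Subtracting (14) at times $t$ and $2t$ cancels $\Delta D$:

$$
t\partial_tb_t+\langle\nabla D,\nabla b_t\rangle=\operatorname{div}J_t+O(t^\alpha),\qquad J_t=\tfrac t2\nabla a_t-t\nabla a_{2t}=O(t^{(1+\alpha)/2}). \tag{18}
$$

Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^d$. For $x\in\mathcal T(\tau)$, set

$$
\beta(s)=\int\chi(w)\,b_{st}\big(x_s+\sqrt{st}\,w\big)\,dw .
$$

The evaluation point $y=x_s+\sqrt{st}\,w$ satisfies $s\,\partial_sy=\nabla D(y)+O(\sqrt{st})$. So $s\beta'(s)$ equals the $\chi$-average of the left side of (18) at time $st$, up to $O((st)^{\alpha/2})$.

Integrating the divergence by parts in $w$ costs a factor $(st)^{-1/2}$. Hence $|s\beta'(s)|\le C(st)^{\alpha/2}$.

Step 1 gives $\beta(0+)=0$, so $|\beta(1)|\le Ct^{\alpha/2}$. The gradient bound gives $|b_t(x)-\beta(1)|\le Ct^{\alpha/2}$. Summing over dyadic scales, we obtain $|a_t-a|\le Ct^{\alpha/2}$ on $\mathcal T(\tau)$. Finally, with $t=\|h\|^2$,

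$$
|a(x+h)-a(x)|\le2\sup|a-a_t|+\|h\|\sup\|\nabla a_t\|\le C\|h\|^\alpha .\qquad∎
$$

### C.4 Saturation

Under either hypothesis of (C), the preceding sections show that $\mu$ is admissible and $a_t\to a$ near $\mathcal M$. By (13), $\nabla a_t\to0$ or $\nabla^2a_t\to0$ uniformly. Thus $a$ is locally affine.

For $u\in N_p\mathcal M$, formula (4) gives

$$
\frac{d^2}{ds^2}a(p+su)\Big|_{s=0}=\tfrac12\operatorname{tr}\big((S_p^u)^2\big).
$$

So every Weingarten map vanishes, and each component of $\mathcal M$ is an open subset of an affine subspace. Being compact, each component is a point. ∎

## Appendix D. Proof of Theorem 5

In this appendix all constants depend only on $K$ and $\tau$. Put $\delta=k\sigma^2\le m\sigma^2$, which we may assume is small.

Translate $\pi(x)$ to $0$ and use Section A.2 with $v=x$. Write $g=g_v$ and $H=H_x$. Then $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)=H\succeq(1-\tau)I$. The third derivative of $g$ is bounded and $\theta$-Hölder, with constant $C$.

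Let $\phi=\log\lambda-\log\lambda(0)$. The function $2\log G$ is the log-determinant of the $k\times k$ matrix $I+W'^\top W'\succeq I$. The first two derivatives of this matrix are bounded by $C$. Hence $\phi$ and its first two derivatives are bounded by $Ck$ on $B_{1/8}(0)$.

### D.1 Reduction to a strongly log-concave law

Take a cutoff $\chi(z)=\chi_0(\|z\|^2/r^2)$ that equals $1$ on $B_r(0)$ and is supported in $B_{2r}(0)$. Its $j$-th derivative is $O(r^{-j})$, with a constant independent of $k$. Define

$$
\tilde g=\tfrac12\langle z,Hz\rangle+\chi\cdot\big(g-\tfrac12\langle z,Hz\rangle\big),\qquad V=\tilde g-t\chi\phi,\qquad\tilde\psi=z+\chi W .
$$

We have $\|\nabla^2\tilde g-H\|\le Cr$, with $C$ independent of $r$. Fix $r\le1/16$ so that this is at most $(1-\tau)/2$. The first two derivatives of $V-\tilde g$ are then $O(\delta)$. For small $\delta$,
$$\nabla^2V\succeq c_0I,\qquad c_0=(1-\tau)/4 .$$

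Let $Z\in\mathbb R^k$ have density proportional to $e^{-V/t}$. For Lipschitz $f$,

$$
\mathbb E[f\nabla V]=t\,\mathbb E\nabla f,\qquad\operatorname{Var}f\le\frac t{c_0}\mathbb E\|\nabla f\|^2,\qquad\mathbb P\big(\|Z\|\ge\mathbb E\|Z\|+s\big)\le e^{-c_0s^2/2t}. \tag{19}
$$

These are integration by parts, the Brascamp–Lieb inequality and Gaussian concentration (Bakry et al., 2014).

The first identity gives $\mathbb E\langle Z,\nabla V(Z)\rangle=\delta$. Since $\|\nabla V(0)\|\le C\delta$, strong convexity yields $c_0\mathbb E\|Z\|^2\le\delta+C\delta\,\mathbb E\|Z\|$. Also $0=\mathbb E\nabla V=H\,\mathbb EZ+O(\mathbb E\|Z\|^2+\delta)$. Therefore

$$
\mathbb E\|Z\|^2\le C\delta,\qquad\|\mathbb EZ\|\le C\delta. \tag{20}
$$

Conditioned on $\|Z\|<r$, the vector $\tilde\psi(Z)$ has the law of the posterior conditioned on $\psi(B_r(0))$. On each complementary event, the integral of $1+\|y\|^2$ is at most $Ce^{-c/t}$:

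- For $\tilde\psi(Z)$, use (19), $\mathbb E\|Z\|\le r/2$ and $\|\tilde\psi(z)\|\le C\|z\|$.
- For the posterior, use (G4) and (7) with $\kappa=\tau$. The factor $\mu(B_s(0))^{-1}\le(2/s)^m$ is absorbed because $mt$ is small.

The two means, and the two covariances, thus differ by at most $Ce^{-c/t}\le Ct\delta$. It suffices to treat $\tilde\psi(Z)$.

### D.2 Mean and covariance

By (20), $\|\mathbb E\tilde\psi(Z)\|\le\|\mathbb EZ\|+C\mathbb E\|Z\|^2\le C\delta$. This is the first bound.

For the second, fix a unit vector $e\in\mathbb R^d$ and set

$$
f=\langle e,\tilde\psi\rangle,\qquad b=H^{-1}P_Te,\qquad h=\langle b,\nabla V\rangle .
$$

Since $\operatorname{Var}f=\operatorname{Var}(f-h)+2\operatorname{Cov}(f,h)-\operatorname{Var}h$, integration by parts gives

$$
\operatorname{Var}f=\operatorname{Var}(f-h)+2t\langle b,\mathbb E\nabla f\rangle-t\langle b,(\mathbb E\nabla^2V)b\rangle. \tag{21}
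$$

We have $\nabla f(0)=P_Te=Hb$, so $\|\nabla(f-h)(z)\|\le C(\|z\|+\delta)$. By (19) and (20), $\operatorname{Var}(f-h)\le Ct\delta$.

Each $F\in\{\nabla f,\nabla^2\tilde g\}$ satisfies $\|F'(0)\|\le C$ and $\|F(z)-F(0)-F'(0)z\|\le C\|z\|^{1+\theta}$. By (20) and Jensen's inequality,
$$\|\mathbb EF(Z)-F(0)\|\le C\delta^{(1+\theta)/2}.$$
Substituting into (21),

$$
t^{-1}\operatorname{Var}f=\langle P_Te,H^{-1}P_Te\rangle+O(\delta^{(1+\theta)/2})=\langle e,\pi'(x)e\rangle+O(\delta^{(1+\theta)/2}).
$$

The matrix $P_\sigma(x)-\pi'(x)$ is symmetric, so taking the supremum over $e$ proves the second bound.

### D.3 The sphere

On $S^k$ we have $W_p(z)=(\sqrt{1-\|z\|^2}-1)p$. Its derivatives up to order four are bounded on $B_{1/8}(0)$ by an absolute constant. For $r\le1$, the sphere is covered by at most $(3/r)^{k+1}$ balls of radius $r$ centered on it. Hence $\mu(B_r(p))\ge(r/2)^{4k}$, and the hypotheses hold.

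Let $x\in S^k$. By symmetry $\pi_\sigma(x)=\omega x$, where $\omega=\mathbb E\langle x,Y\rangle$. Differentiating along rotations shows that $P_\sigma(x)$ acts as $\omega I$ on $T_xS^k$. So both errors are at least $1-\omega$.

The function $u(y)=\langle x,y\rangle$ satisfies $\Delta_{S^k}u=-ku$ and $\|\operatorname{grad}u\|^2=1-u^2$. Integrating by parts against the posterior density, which is proportional to $e^{u/t}$, gives

$$
kt\,\omega=\mathbb E[1-u^2]\le2(1-\omega).
$$

Therefore $1-\omega\ge kt/(2+kt)$. ∎
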